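\documentclass{article}
\usepackage{amssymb,amsthm,amsmath}
\usepackage[english]{babel}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ecal}{\mathcal{E}}
\newcommand{\acal}{\mathcal{A}}
\newcommand{\gcal}{\mathcal{G}}
\DeclareMathOperator{\Var}{Var}

\title{Free Riding in Single File:\\ the $N$-Player Version of MFG with Density Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Mean Field Game with density constraint proposed by Santambrogio, agents choose an effort and are deflected by the pressure of the crowd. Its dynamics is the macroscopic version of the hard-sphere model of Maury and Venel, and we ask whether the game is the limit of the game played by $N$ hard spheres. In dimension one it is not, even at low density: each agent prefers to be carried, and in the limit nobody walks. On an interval or a circle, with a Lipschitz payoff, the mean square effort is $O(N^{-2/3})$ in every open-loop equilibrium, whether pure, mixed or coarse correlated. The exponent is sharp in the last class. On an interval, with a fixed Brownian noise, bounded feedback strategies, a $C^1$ payoff and converging initial data, the \emph{total} square effort of the $N$ agents is $(c+o(1))\log N/N$ in every Nash equilibrium, with an explicit constant $c$. In higher dimension we show, for a linear payoff and well-separated spheres, that the mean field strategy is not an approximate equilibrium.
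\end{abstract}

\section{Introduction}

This paper is about the finite game that lies behind the Mean Field Game of \cite{San}. That model is reached in two steps: one passes from hard spheres which push each other to a density $\rho\leq1$ with a pressure, and then one lets the agents choose their efforts strategically. We take the two steps in the opposite order. We let $N$ hard spheres play, with the same payoff as in \cite{San}, and we ask what their equilibria become as $N\to\infty$. To our knowledge this question has not been considered.

In dimension one the two steps do not commute, and the limit can be identified. A single agent has a negligible influence on the crowd. When he cannot overtake, he therefore has a negligible influence on his own position, and no reason to pay for an effort. We prove that, for any Lipschitz payoff on an interval or a circle, all open-loop equilibria converge to a crowd at rest. One could hope that agents who watch each other would discipline the free riders. We prove that this does not happen on an interval, for $C^1$ payoffs and bounded strategies, as soon as there is a fixed positive noise. In that case we compute the total effort to leading order, and it tends to zero even without being divided by $N$.

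Section 2 recalls the existing models and limit theorems. In Section 3 we define the game and state the two main results, which are proved in Sections 4 and 5. Section 6 contains an example in higher dimension, where we do not identify the limit, and some open questions.

\section{About the existing models and limit theorems}

\subsection{Hard congestion, without and with strategy}

In the model of Maury and Venel \cite{MauVen}, individuals are balls which cannot overlap. Their velocity is the Euclidean projection of a spontaneous velocity onto the cone of velocities preserving this constraint. In the macroscopic version \cite{MauRouSan} the constraint reads $\rho\leq1$, and the projection subtracts the gradient of a pressure $p$. The two scales are compared in \cite{MauRouSanVen}.

In \cite{San} the spontaneous velocity becomes a control $\alpha$. Each agent takes $p$ as given, moves according to $x'=\alpha-\nabla p$, and maximizes $\Phi(x(T))-\frac12\int_0^T|\alpha|^2$. Equilibria are described by
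\begin{equation}\label{MFG}
\begin{cases}\partial_t\varphi+\frac12|\nabla\varphi|^2-\nabla\varphi\cdot\nabla p=0,\\
\partial_t\rho+\nabla\cdot(\rho(\nabla\varphi-\nabla p))=0,\\
\rho\leq1,\quad p\geq0,\quad p(1-\rho)=0,\\
\varphi(T,\cdot)=\Phi,\quad\rho(0,\cdot)=\rho_0.\end{cases}
\end{equation}
A different, variational model, in which the pressure is a price instead of a drift, was developed in \cite{CarMesSan}. In both models the agents ignore each other if $\rho$ stays below $1$. At the microscopic level, the closest work we know is that of Al Reda and Maury \cite{AlRMau}. Their individuals play an instantaneous game in which they adapt their velocities to avoid overlapping, without pushing and without a time horizon.

\subsection{From $N$ players to Mean Field Games}

When players interact continuously through their empirical measure, Nash equilibria are known to converge to solutions, possibly weak, of the Mean Field Game. We refer to \cite{Fis,Lac1} for open-loop strategies and to \cite{CDLL,Lac2} for closed-loop ones. Contact forces are outside the scope of these theorems, and singular models are known to behave differently. In the Dyson game \cite{CarCerPal}, ordered players repel each other through a singular cost, and the open-loop and closed-loop limits differ. In a degenerate example with absorption \cite{CamFis}, the mean field solution does not give approximate equilibria, because the controllability of a player changes in the limit.

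The mechanism we find has two classical relatives. One is free riding in teams \cite{Hol}, together with the principle that few players can have much influence on a collective outcome \cite{AlNSmo}. The other is the vanishing mobility of a tagged particle in single file \cite{Har,LanOllVol}. The results on tagged particles concern prescribed forces, whereas we need estimates which hold under the unknown strategies of the other players.

\section{The $N$-player game with non-overlapping constraint}

The game is the following.
\begin{itemize}
\item There are $N\geq2$ balls of equal radius, with centers $x_1,\dots,x_N$ and a given non-overlapping initial configuration.
\item Agent $i$ chooses an effort $\alpha_i\in L^2(0,T)$. The velocity of the configuration is the projection of $\alpha=(\alpha_1,\dots,\alpha_N)$ onto the admissible cone.
\item His payoff is $J_i(\alpha)=\Phi(x_i(T))-\frac12\int_0^T|\alpha_i|^2dt$.
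\item A probability $\mu$ on the profiles $\alpha$, with finite second moment, is an \emph{$\varepsilon$-equilibrium} if
$$\E_\mu J_i(\beta,\alpha_{-i})\leq\E_\mu J_i(\alpha)+\varepsilon\quad\mbox{for all $i$ and all }\beta\in L^2(0,T).$$
Here $(\beta,\alpha_{-i})$ is the profile $\alpha$ with $\alpha_i$ replaced by $\beta$.
\end{itemize}
For $\varepsilon=0$ these are the coarse correlated equilibria \cite{MouVia}. They include the Nash equilibria in mixed strategies (when $\mu$ is a product) and in pure strategies (when $\mu$ is a Dirac mass).

Until Section 6 the agents are rods of length $1/N$, so that close packing corresponds to $\rho=1$. The domain $\Omega$ is the interval $(0,1+\ell)$ or a circle of length $1+\ell$, with $\ell>0$. On the circle we lift the positions to $\R$, and $\Phi$ is a function on $\R$, not necessarily periodic. We number the rods from left to right and set
$$y_i=x_i-c_i,\qquad c_i=(i-\tfrac12)/N.$$
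On the interval we put $y_j=0$ for $j\leq0$ and $y_j=\ell$ for $j>N$. On the circle we put $y_{j+N}=y_j+\ell$. In both cases the constraint says that $j\mapsto y_j$ is nondecreasing, and the dynamics is
\begin{equation}\label{dyn}
y_i'=\alpha_i+\lambda_{i-1}-\lambda_i,\qquad\lambda_i\geq0,\qquad\lambda_i(y_{i+1}-y_i)=0,
\end{equation}
with $\lambda_0=\lambda_N$ on the circle. This is the discrete form of $x'=\alpha-\nabla p$, with $p=\lambda/N$. Since the admissible set is convex, \eqref{dyn} has a unique solution, and $|y'|\leq|\alpha|$ a.e.\ for the Euclidean norm of $\R^N$ (see \cite{Bre}).

\begin{theorem}\label{open}
Let $\Omega$ be the interval or the circle, let $\Phi$ be $L$-Lipschitz, and let the initial configuration be any admissible one.
\begin{itemize}
\item[(i)] There exists a Nash equilibrium in mixed strategies.
\item[(ii)] Every $\varepsilon$-equilibrium satisfies
\begin{align*}
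\frac1{NT}\sum_i\E\sup_{t\leq T}|x_i(t)-x_i(0)|^2&\leq\frac1N\sum_i\E\int_0^T\alpha_i^2\,dt\\
&\leq(4L^2T+8L\ell)N^{-2/3}+4\varepsilon.
\end{align*}
\item[(iii)] The exponent is sharp among coarse correlated equilibria. On the circle, with $\Phi(x)=x$ and equally spaced rods, there is for every large $N$ such an equilibrium with
$$\frac1N\sum_i\E[x_i(T)-x_i(0)]\geq c(T,\ell)N^{-1/3},\qquad c(T,\ell)>0.$$
\end{itemize}
\end{theorem}

Thus the only possible limit of exact or approximate equilibria is a crowd at rest. In general this is not a solution of \eqref{MFG}. Indeed, on an interval where $0<\rho_0<1$ we would have $p=0$, hence $\nabla\varphi=0$, and $\Phi$ would have to be constant there. The same argument applies to the model with prices. In the situation of (iii), System \eqref{MFG} has a solution where everybody walks at speed $1$ and gains $T/2$. The rods could do the same without ever touching, but in every equilibrium their average gain is $O(N^{-1/3})$. The example of \cite[Section 4.1]{San}, where a saturated crowd is at rest while its members keep pushing, is not recovered either, since here the efforts vanish.

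We now let the agents react to each other, in the presence of a noise $\sigma>0$. We work on the interval and set $D=\{0\leq y_1\leq\dots\leq y_N\leq\ell\}$.
\begin{itemize}
\item Under a probability $\PP^0$, the process $y$ starts from a given point of $D$ and solves \eqref{dyn} with $\alpha_i\,dt$ replaced by $\sigma\,dW_i$, where $W$ is a standard Brownian motion in $\R^N$. Thus $y$ is a normally reflected Brownian motion in $D$. It generates the same filtration as $W$.
\item A strategy is a progressively measurable process $\alpha_i$ with $|\alpha_i|\leq A$. It may depend on the past positions of all the agents.
\item A profile $\alpha$ defines, by Girsanov's theorem, a probability $\PP^\alpha$ under which $B=W-\sigma^{-1}\int_0^\cdot\alpha\,dt$ is a Brownian motion. Agent $i$ maximizes
$$\E^\alpha\Big[\Phi(x_i(T))-\frac12\int_0^T\alpha_i^2\,dt\Big].$$
\end{itemize}
Suppose that $\frac1N\sum_i\delta_{y_i(0)}$ converges weakly to a probability $m_0$. Let $m_t$ solve $\partial_tm=\frac{\sigma^2}2\partial_{zz}m$ on $[0,\ell]$ with Neumann conditions, and define for $t>0$
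\begin{equation}\label{rost}
X_t(z)=z+\int_0^zm_t,\qquad\rho_t(X_t(z))=\frac{m_t(z)}{1+m_t(z)}.
\end{equation}
This $\rho$ is the limit density of Brownian rods which make no effort. It solves Rost's equation $\partial_t\rho=\frac{\sigma^2}2\partial_{xx}\frac{\rho}{1-\rho}$ (see \cite{Ros,GavNyqPel}) and does not depend on $\Phi$.

\begin{theorem}\label{closed}
Let $\Omega$ be the interval, let $\sigma>0$ and $\Phi\in C^1(\overline\Omega)$, and let the initial data converge as above. Let $A\geq\max|\Phi'|$ be finite, possibly depending on $N$. Then Nash equilibria exist for every $N$, and along any sequence of them
$$\lim_{N\to\infty}\frac N{\log N}\sum_{i=1}^N\E^\alpha\int_0^T\alpha_i^2\,dt=\frac1{\pi\sigma^2}\int_\Omega|\Phi'|^2\,\frac{(1-\rho_T)^2}{\rho_T}\,dx.$$
In particular $\|\PP^\alpha-\PP^0\|_{TV}=O\big(\sqrt{\log N/N}\big)$.
\end{theorem}

A nonzero mean field effort would make the sum above of order $N$. The last assertion says that an observer who sees all the $N$ trajectories cannot, asymptotically, tell strategic agents from passive particles.

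\section{Open-loop efforts: proof of Theorem \ref{open}}

In this section $\|\cdot\|$ is the norm of $L^2(0,T)$.

\subsection{The influence of an agent on himself}

The following lemma says that an agent can only move by moving his neighbors, and that his effort is then shared with them.

\begin{lemma}\label{influence}
Let $y$ and $\tilde y$ be the trajectories given by $\alpha$ and by $(\beta,\alpha_{-i})$. Then, for $1\leq k\leq N$,
$$y_{i-k+1}(T)-\frac1k\int_0^T(\alpha_i-\beta)_+\;\leq\;\tilde y_i(T)\;\leq\;y_{i+k-1}(T)+\frac1k\int_0^T(\beta-\alpha_i)_+.$$
\end{lemma}

\begin{proof}
We start with the usual $L^1$ contraction argument. Set $z=\tilde y-y$ and $\chi_j=1_{\{z_j>0\}}$. Summation by parts gives, for a.e.\ $t$,
$$\frac d{dt}\sum_{j=1}^N(z_j)_+=\chi_i(\beta-\alpha_i)+\sum_j(\tilde\lambda_j-\lambda_j)(\chi_{j+1}-\chi_j).$$
If $\tilde\lambda_j>0$, then $\tilde y_{j+1}=\tilde y_j$ and hence $z_{j+1}\leq z_j$. Similarly $\lambda_j>0$ implies $z_{j+1}\geq z_j$. The last sum is therefore nonpositive, and
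$$\sum_{j=1}^N(z_j(T))_+\leq\int_0^T(\beta-\alpha_i)_+.$$
Both configurations are ordered, so $z_j\geq\tilde y_i-y_{i+k-1}$ for the $k$ agents $j=i,\dots,i+k-1$. This gives the upper bound, except on the interval when $i+k-1>N$, where it follows from $\tilde y_i\leq\ell$. The lower bound is symmetric.
\end{proof}

\begin{proof}[Proof of (ii)]
We test the equilibrium condition with $\beta=0$. By Lemma \ref{influence},
$$\frac12\E\|\alpha_i\|^2\leq\frac{L\sqrt T}k\E\|\alpha_i\|+L\,\E\big[y_{i+k-1}(T)-y_{i-k+1}(T)\big]+\varepsilon.$$
The first term on the right is at most $\frac14\E\|\alpha_i\|^2+L^2T/k^2$. When we sum the second over $i$, each gap $y_{j+1}-y_j$ is counted at most $2(k-1)$ times, and the gaps add up to $\ell$. Hence
$$\frac1{4N}\sum_i\E\|\alpha_i\|^2\leq\frac{L^2T}{k^2}+\frac{2L\ell(k-1)}N+\varepsilon,$$
and we take $k=\lceil N^{1/3}\rceil$. The bound on the displacements follows from $|y'|\leq|\alpha|$.
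\end{proof}

\begin{proof}[Proof of (i)]
By Lemma \ref{influence} with $k=1$, an effort with $\|\beta\|>2L\sqrt T$ is always worse than $0$. Consider the set of actions
$$\acal=\big\{(\beta,c)\;:\;\tfrac12\|\beta\|^2\leq c\leq2L^2T\big\},$$
where an agent playing $(\beta,c)$ exerts the effort $\beta$ and pays $c$. With the weak topology on $\beta$, this set is compact and metrizable.

The payoffs are continuous on $\acal^N$. Indeed, take two profiles and set $z=\tilde y-y$ and $\Delta(t)=\int_0^t(\tilde\alpha-\alpha)$. Monotonicity of the normal cone and an integration by parts give
$$\tfrac12|z(T)|^2\leq\int_0^T\Delta'\cdot z\leq2\sup_t|\Delta(t)|\int_0^T|z'|.$$
The last integral is bounded, and weak convergence of the efforts implies $\Delta\to0$ uniformly. A game with compact metric action sets and continuous payoffs has a mixed Nash equilibrium \cite{Gli}. In it $c=\frac12\|\beta\|^2$ almost surely, so it is an equilibrium of our game.
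\end{proof}

\subsection{Sharpness of the exponent}

We adapt the minimax argument of Hart and Schmeidler \cite{HarSch}, adding a constraint on the mean displacement. The new point is a profile against which small efforts do not pay. A uniform walk would not do, because an agent can let himself be carried and then sprint through the space that has opened in front of him. We use compressed platoons instead.

\begin{proof}[Proof of (iii)]
Let $g=\ell/N$, so that we may take $y_i(0)=ig$. Let $n=\lceil(T/g)^{1/3}\rceil$, and note that $gn^3\to T$. Write $d_i(\alpha)=y_i(T)-y_i(0)$. Up to a constant $J_i=d_i-\frac12\|\alpha_i\|^2$, and \eqref{dyn} gives $\sum_id_i=\sum_i\int_0^T\alpha_i$. By Lemma \ref{influence} with $k=1$, $\beta_+$ is always at least as good as $\beta$, so only nonnegative deviations matter.

\emph{Step 1: platoons.} Cut the ring into blocks of consecutive agents, with sizes between $n$ and $2n$, and let $v=1/(4n)$. We define a nonnegative profile $\alpha^*$ as follows.
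\begin{itemize}
\item On $[0,T/2]$, agent $i$ exerts the effort $2g(f-i)/T$, where $f$ is the front agent of his block. At time $T/2$ each block is packed, and the gaps between blocks lie in $[gn,2gn]$.
\item On $[T/2,T]$, the efforts in each block are $(2v,v,\dots,v,0)$ from rear to front. Every block moves rigidly at speed $v$, with contact forces equal to $v$.
\end{itemize}
The mean displacement is at least $T/(8n)$, and the mean cost is $T/(64n^2)+O(n^{-3})$. We claim that, for large $N$ and every $\beta\geq0$, with $b=\int_0^T\beta$,
\begin{equation}\label{platoon}
\frac1N\sum_i\Big[d_i(\beta,\alpha^*_{-i})-d_i(\alpha^*)+\tfrac12\|\alpha_i^*\|^2\Big]\leq-\frac T{40n^2}+\frac{202\,b}n.
\end{equation}

The agents at the ends of the blocks form a fraction at most $2/n$. For them we only use $d_i(\beta,\alpha^*_{-i})-d_i(\alpha^*)\leq b$.

Let now $i$ be interior to a block of size $n'$, and consider first the deviation $\gamma_i=\alpha_i^*1_{[0,T/2]}$. After time $T/2$ the block still moves rigidly, at speed $v-v/n'$. Indeed, in this motion the $j$-th contact force from the rear equals $v+jv/n'$ behind $i$ and $jv/n'$ in front of him, and these are nonnegative. The block falls back by $vT/(2n')<gn$, so it meets no other block. Therefore
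$$d_i(\gamma_i,\alpha^*_{-i})-d_i(\alpha^*)=-\frac{vT}{2n'}\leq-\frac T{16n^2}.$$
Next we compare $\beta$ with $\gamma_i$ by Lemma \ref{influence}, using $\int(\beta-\gamma_i)_+\leq b$. If $f-i+1>n/200$, we take $k=f-i+1$ and get
$$d_i(\beta,\alpha^*_{-i})-d_i(\gamma_i,\alpha^*_{-i})\leq200\,b/n.$$
The remaining agents form a fraction at most $1/200$. For them we take $k=n$. The agents $i,\dots,i+n-1$ lie in two consecutive blocks, so the same difference is at most $b/n+3gn$. Altogether the left-hand side of \eqref{platoon} is at most
$$\Big(-\frac1{16}+\frac1{64}+\frac3{200}+o(1)\Big)\frac T{n^2}+\frac{202\,b}n,$$
where $o(1)$ does not depend on $\beta$. This proves the claim.

\emph{Step 2: minimax.} Let $\acal_+$ be the compact set of those $(\beta,c)\in\acal$ with $\beta\geq0$, and use the payoffs $d_i-c$ as in the proof of (i). Set $\kappa=10^{-4}T/n$. Let $\mathcal C$ be the set of probabilities on $\acal_+^N$ whose expected mean displacement is at least $\kappa$. It is convex and compact, and it contains $\delta_{\alpha^*}$. For $\mu\in\mathcal C$ and a probability $\nu$ on $\acal_+$, let $R(\mu,\nu)$ be the expected gain of an agent who deviates from $\mu$ to an independent action of law $\nu$, averaged over the $N$ agents. This function is continuous, and affine in each variable.

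For every $\nu$ there is $\mu\in\mathcal C$ with $R(\mu,\nu)\leq0$. If $\E_\nu\int_0^T\beta\geq\kappa$, we take $\mu=\nu^{\otimes N}$, for which $R=0$. Otherwise we take $\mu=\delta_{\alpha^*}$ and use \eqref{platoon}. By the minimax theorem, a single $\mu\in\mathcal C$ satisfies $R(\mu,\nu)\leq0$ for all $\nu$. The game is invariant under cyclic shifts of the labels, so after averaging $\mu$ over these shifts the inequality holds for each agent separately. Replacing the costs $c$ by the true ones can only raise the equilibrium payoffs. We obtain a coarse correlated equilibrium with mean displacement at least $\kappa$, which is of order $N^{-1/3}$.
\end{proof}

\section{Feedback strategies: proof of Theorem \ref{closed}}

Lemma \ref{influence} no longer applies, because a deviation now changes the efforts of the others. We show instead that each equilibrium effort is close to the marginal value of one's own position in a passive crowd, and we compute this value. We set $L=\max|\Phi'|$. The constants $c,C>0$ depend only on $\sigma,T,\ell,\Phi$.

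\subsection{The passive crowd}

Under $\PP^0$, the process $y$ has the law of the increasing rearrangement of $N$ independent Brownian motions reflected at $0$ and $\ell$ (this idea goes back to Harris \cite{Har}). Let $\vartheta(z)=\operatorname{dist}(z,2\ell\Z)$. For $y\in D$ and $t<T$, set
$$s=\sigma\sqrt{T-t},\qquad\xi_j=\vartheta(y_j+s\omega_j),$$
where the $\omega_j$ are independent standard Gaussian variables. We write $P$ and $E$ for their law and expectation, and $\xi_{(1)}<\dots<\xi_{(N)}$ for the rearrangement. The density $q_s(y_j,\cdot)$ of $\xi_j$ is at most $C/s$. The passive value of agent $i$ is
$$u^i(t,y)=E\,\Phi(\xi_{(i)}+c_i).$$
For $t<T$ it is a smooth solution of the backward heat equation in $D$ with Neumann conditions, so $du^i(t,y(t))=\sigma\nabla u^i\cdot dW$. Differentiating under the expectation,
\begin{equation}\label{grad}
\partial_ju^i=E\big[\vartheta'(y_j+s\omega_j)\,\Phi'(\xi_j+c_i)\,1_{\{\xi_j=\xi_{(i)}\}}\big],\qquad|\partial_ju^i|\leq LQ_{ij},
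\end{equation}
where $Q_{ij}=P(\xi_j=\xi_{(i)})$ is a doubly stochastic matrix. We set $a_i=\partial_iu^i$ and $a=(a_1,\dots,a_N)$.

\begin{lemma}\label{diag}
Let $F=\sum_lq_s(y_l,\cdot)$ and $\delta>0$. For every $y\in D$,
$$|a|^2\leq\frac Cs,\qquad|a|^2\leq\frac C{\delta^2Ns^2}+\frac Cs\,\big|\{z\in[0,\ell]:F(z)<\delta N\}\big|.$$
If $F\geq\delta N$ on all of $[0,\ell]$, then $|a_i|\leq C/(\delta Ns)$ for every $i$.
\end{lemma}

\begin{proof}
Let $\psi^j_k(z)$ be the probability that exactly $k-1$ of the $\xi_l$ with $l\neq j$ are below $z$. Then $Q_{kj}=\int q_s(y_j,z)\psi_k^j(z)dz$. The counts omitting $i$ and omitting $l$ differ by at most one, so $\psi_i^i\leq\psi^l_{i-1}+\psi^l_i+\psi^l_{i+1}$. We multiply by $q_s(y_l,\cdot)$, integrate and sum over $l$, obtaining
$$\int_0^\ell F\psi_i^i\leq3.$$
Hence the set $\{F\geq\delta N\}$ contributes at most $C/(\delta Ns)$ to $Q_{ii}$. For any measurable set $I$, the Cauchy--Schwarz inequality and $\psi_i^i\leq1$ give
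$$\sum_i\Big(\int_Iq_s(y_i,\cdot)\psi^i_i\Big)^2\leq3\int_I\frac{\sum_iq_s(y_i,\cdot)^2}F\leq\frac{C|I|}s.$$
We apply this with $I=[0,\ell]$ and with $I=\{F<\delta N\}$, and use $|a_i|\leq LQ_{ii}$.
\end{proof}

\subsection{Equilibria are close to $a$}

We use the classical description of equilibria by backward equations \cite{HamLepPen}. Let $h(z)=\max_{|\beta|\leq A}(\beta z-\beta^2/2)$. The unique maximizer is the projection $[z]_A$ of $z$ onto $[-A,A]$. Given $\alpha_{-i}$, the equation
$$dY^i=-\Big(h(Z^i_i)+\sum_{j\neq i}\alpha_jZ^i_j\Big)dt+\sigma Z^i\cdot dW,\qquad Y^i_T=\Phi(x_i(T)),$$
has a Lipschitz driver which vanishes at $Z=0$. It thus has a unique square integrable solution, and $\min\Phi\leq Y^i\leq\max\Phi$ by comparison \cite{ElKPenQue}. It\^o's formula for $(Y^i)^2$ shows that $Z^i$ is square integrable under the probability associated with any profile. The payoff of a strategy $\beta$ is then
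$$Y_0^i-\E^{(\beta,\alpha_{-i})}\int_0^T\big(h(Z_i^i)-\beta Z_i^i+\beta^2/2\big)dt.$$
Therefore $\alpha$ is a Nash equilibrium if and only if $\alpha_i=[Z^i_i]_A$ a.e.\ for every $i$. In that case
\begin{equation}\label{bsde}
dY^i=\tfrac12\alpha_i^2\,dt+\sigma Z^i\cdot dB.
\end{equation}

For existence, it is enough to solve
$$\partial_tv^i+\tfrac{\sigma^2}2\Delta v^i+h(\partial_iv^i)+\sum_{j\neq i}[\partial_jv^j]_A\,\partial_jv^i=0,\qquad v^i(T,y)=\Phi(y_i+c_i),$$
in $D$ with Neumann conditions. By reflection, this is a system on the torus $(\R/2\ell\Z)^N$ for functions invariant under signed permutations. The nonlinearity is measurable in $y$, and continuous with linear growth in $\nabla v$. Freezing it and solving the heat equation defines a map which is continuous and compact in $L^2(0,T;H^1)$. By Duhamel's formula this map preserves the convex set $\{\|v(t)\|_{W^{1,\infty}}\leq Me^{M(T-t)}\}$ for $M$ large, depending on $N$ and $A$. Schauder's theorem gives a solution, which is locally in $W^{1,2}_r$ for $t<T$ and all $r<\infty$. By the It\^o--Krylov formula, $Y^i=v^i(t,y(t))$ and $Z^i=\nabla v^i(t,y(t))$ solve the backward equations with $\alpha_j=[\partial_jv^j]_A$. This profile is a Nash equilibrium.

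From now on $\alpha$ is any Nash equilibrium, $\PP=\PP^\alpha$ and $\E=\E^\alpha$. The vector $a$ is evaluated at $(t,y(t))$.

\begin{lemma}\label{close}
With $C$ independent of $N$ and $A$,
$$\E\int_0^T|\alpha-a|^2dt\leq C\,\E\int_0^T\sqrt{T-t}\,|a|^2dt.$$
\end{lemma}

\begin{proof}
Set $V^i=Y^i-u^i(t,y(t))$ and $U^i=Z^i-\nabla u^i$. Then $V^i_T=0$ and $|V^i|\leq\max\Phi-\min\Phi$. By \eqref{bsde},
$$dV^i=\big(\tfrac12\alpha_i^2-\nabla u^i\cdot\alpha\big)dt+\sigma U^i\cdot dB.$$
Since $|a_i|\leq L\leq A$, we have $|\alpha_i-a_i|\leq|U^i|$. The drift is thus bounded in absolute value by $|U^i|^2+f_i$, where $f_i=L|a_i|+|\nabla u^i\cdot\alpha|$. A doubly stochastic matrix has operator norm $1$, so \eqref{grad} gives $|f|\leq L|a|+L|\alpha|$, and
\begin{equation}\label{f}
|f|^2\leq8L^2|a|^2+2L^2|\alpha-a|^2.
\end{equation}

We absorb the quadratic term by the exponential device of \cite{Kob}. Let $G$ be the even function with $G(0)=0$ and $G'(v)=e^{2v/\sigma^2}-1$ for $v\geq0$. It is $C^2$ and satisfies $\frac{\sigma^2}2G''=|G'|+1$. On the range of $V^i$ we also have $(G')^2\leq C_0G$ for a constant $C_0$. Let $w(t)=e^{-2\kappa\sqrt{T-t}}$, with $\kappa=1+C_0L^2\sqrt T$. It\^o's formula for $wG(V^i)$ yields
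\begin{align*}
0&\geq\E\int_0^Tw\Big(\frac{\kappa\,G(V^i)}{\sqrt{T-t}}-|G'(V^i)|f_i+|U^i|^2\Big)dt\\
&\geq\E\int_0^Tw\Big(|\alpha_i-a_i|^2-\frac{C_0\sqrt{T-t}}{4\kappa}f_i^2\Big)dt.
\end{align*}
We sum over $i$ and insert \eqref{f}. By the choice of $\kappa$, the last term of \eqref{f} contributes at most $\frac12\E\int w|\alpha-a|^2$ and can be absorbed. We conclude because $c\leq w\leq1$.
\end{proof}

Let $\ecal=\E\int_0^T|\alpha|^2dt$ be the total effort. Since $1/s$ is integrable in time, Lemmas \ref{diag} and \ref{close} already give $\ecal\leq C$. The relative entropy of $\PP$ with respect to $\PP^0$ is $\ecal/(2\sigma^2)$. Hence, for every bounded random variable $S$ and every $\theta>0$,
\begin{equation}\label{entropy}
\theta\,\E S\leq\frac{\ecal}{2\sigma^2}+\log\E^0e^{\theta S}.
\end{equation}

\subsection{The asymptotics of the effort}

We evaluate $\E\int_0^T|a|^2dt$ in the variable $s$, for which $|dt|=2s\,ds/\sigma^2$. We take $N$ large and set
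$$s_1=\frac{(\log N)^3}N,\qquad s_2=\frac1{\log N},\qquad s_3=\min\big\{\ell,\sigma\sqrt{T/2}\big\}.$$

\emph{Step 1: the extreme ranges.} For $s\geq s_3$ we have $q_s\geq c$, so Lemma \ref{diag} gives $|a|^2\leq C/N$. For $s\leq1/N$ we use $|a|^2\leq L^2N$. Both ranges contribute $O(1/N)$.

\emph{Step 2: the range $1/N\leq s\leq s_1$.} When $s\leq s_3$ we have $t\geq T/2$. At such times the independent particles which represent $\PP^0$ have densities between $4c_1$ and $C$, for some constant $c_1>0$. Divide $[0,\ell]$ into equal cells of length in $[s/2,s]$. Call a cell \emph{sparse} if it contains fewer than $c_1Ns$ of the points $y_l(t)$, and let $S$ be the number of sparse cells. On every other cell $F\geq cN$, so Lemma \ref{diag} gives
\begin{equation}\label{sparse}
|a|^2\leq\frac C{Ns^2}+CS,\qquad\mbox{and}\quad\max_i|a_i|\leq\frac C{Ns}\ \mbox{ if }S=0.
\end{equation}
By Chebyshev's inequality a cell is sparse with $\PP^0$-probability at most $C/(Ns)$, so $\E^0S\leq C/(Ns^2)$. Moving one particle changes $S$ by at most $1$. The bounded differences inequality \cite{BouLugMas} then gives $\log\E^0e^{\theta(S-\E^0S)}\leq N\theta^2/8$. From \eqref{entropy} with $\theta=N^{-1/2}$ we get
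$$\E|a|^2\leq\frac C{Ns^2}+C\sqrt N.$$
This range contributes $O(\log\log N/N)$.

\emph{Step 3: good configurations for $s_1\leq s\leq s_3$.} Divide $[0,\ell]$ into equal intervals of length between $(\log N)^2/N$ and twice this value. Let $\gcal_t$ be the event that the number of points $y_l(t)$ in each of them is within a factor $1\pm(\log N)^{-1/4}$ of its $\PP^0$-expectation. Chernoff's bound and a union bound give $\PP^0(\gcal_t^c)\leq e^{-c(\log N)^{3/2}}$. We apply \eqref{entropy} to the indicator of $\gcal_t^c$, with $\theta=\log N$:
$$\PP(\gcal_t^c)\leq\frac{C\ecal}{\log N}+N^{-2}.$$
In particular $\PP(\gcal_t)\to1$ uniformly. Since $|a|^2\leq C/s$, the events $\gcal_t^c$ contribute $o(\ecal)+O(N^{-2})$. On $\gcal_t$ there is no sparse cell. By \eqref{sparse}, the events $\gcal_t$ with $s_2\leq s\leq s_3$ contribute $O(\log\log N/N)$.

\emph{Step 4: the main range.} It remains to treat $\gcal_t$ for $s_1\leq s\leq s_2$.

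\begin{lemma}\label{local}
Uniformly for $s\in[s_1,s_2]$ and on $\gcal_t$,
$$Ns^2|a|^2\longrightarrow\Gamma:=\frac1{2\pi}\int_0^\ell\frac{\Phi'(X_T(z))^2}{m_T(z)}\,dz.$$
\end{lemma}

\begin{proof}
Take any sequences $N\to\infty$, $s\in[s_1,s_2]$, $y$ a configuration allowed by $\gcal_t$, and $i$ such that $y_i\to z_0\in(0,\ell)$. Set $n=Ns\to\infty$ and $m=m_T(z_0)>0$. We will show that
\begin{equation}\label{limit}
n\,a_i\longrightarrow\frac{\Phi'(X_T(z_0))}{\sqrt{2\pi}\,m}.
\end{equation}
The $\PP^0$-expectation of the empirical measure at time $t$ has a density which converges uniformly to $m_T$, because $t\to T$ and the heat kernel is smooth. The definition of $\gcal_t$ then has two consequences. First, $\frac1N\sum_l\delta_{y_l}\to m_T$, and so $y_i+c_i\to X_T(z_0)$. Second, the measures
$$\nu_N=\frac1n\sum_l\delta_{(y_l-y_i)/s}$$
converge vaguely to $m$ times the Lebesgue measure, and give mass at most $C$ to each unit interval.

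For $z$ near $z_0$, the reflections at $0$ and $\ell$ change $s\,q_s(y_l,z)$ and $P(\xi_l<z)$ by $O(N^{-2})$, since $s\leq1/\log N$. Let $K(z)=\#\{l:\xi_l<z\}$, let $\Psi$ be the standard Gaussian distribution function, and write $z=y_i+s\zeta$. Integrating against $\nu_N$, we find, uniformly for $|\zeta|\leq1$,
\begin{gather*}
\frac{F(z)}N\to m,\qquad\frac{\Var K(z)}n\to m\int_\R\Psi(1-\Psi)>0,\\
\frac{EK(z)-i}n\to m\int_\R\big(\Psi(\zeta-v)-1_{\{v<0\}}\big)dv=m\zeta.
\end{gather*}

Fix $\eta\in(0,1)$ and let $I=[y_i-\eta s,y_i+\eta s]$. Bernstein's inequality for $K$ at the two ends of $I$ gives $P(\xi_{(i)}\notin I)\leq2e^{-c\eta^2n}=o(1/n)$. In particular
\begin{equation}\label{one}
1+o(1)=\sum_l\int_Iq_s(y_l,z)\,\psi_i^l(z)\,dz.
\end{equation}
For $l\neq i$, let $K'$ be the count at $z\in I$ which omits both $i$ and $l$. Both $\psi_i^l(z)$ and $\psi_i^i(z)$ are convex combinations of $P(K'=i-1)$ and $P(K'=i-2)$. As $K'$ is a sum of independent Bernoulli variables, Fourier inversion gives
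$$|\psi_i^l(z)-\psi_i^i(z)|\leq\int_{-\pi}^\pi|\theta|\,e^{-c\theta^2\Var K'}d\theta\leq\frac Cn.$$
Since $\int_IF\leq C\eta n$, \eqref{one} becomes
$$mN\int_I\psi_i^i=1+O(\eta)+o(1).$$
On $I$ we have $\sqrt{2\pi}\,s\,q_s(y_i,\cdot)=1+O(\eta)+o(1)$. Therefore
$$n\,P(\xi_i=\xi_{(i)}\in I)=n\int_Iq_s(y_i,\cdot)\psi_i^i=\frac{1+O(\eta)+o(1)}{\sqrt{2\pi}\,m}.$$
In \eqref{grad} with $j=i$, the factor $\vartheta'$ equals $1$ outside an event of probability $O(N^{-2})$. On $\{\xi_i\in I\}$ the factor $\Phi'$ tends uniformly to $\Phi'(X_T(z_0))$. Letting $N\to\infty$ and then $\eta\to0$ proves \eqref{limit}.

The sequences were arbitrary, so $na_i-\Phi'(X_T(y_i))/(\sqrt{2\pi}\,m_T(y_i))\to0$ uniformly for $y_i$ in compact subsets of $(0,\ell)$. Moreover $|na_i|\leq C$ for all $i$, by \eqref{sparse}. The lemma follows from $Ns^2|a|^2=\frac1N\sum_i(na_i)^2$ and the convergence of the empirical measure to $m_T$.
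\end{proof}

Since $\log(s_2/s_1)\sim\log N$, the four steps give
$$\E\int_0^T|a|^2dt=\Big(\frac{2\Gamma}{\sigma^2}+o(1)\Big)\frac{\log N}N+o(\ecal).$$
On the main range the weight $\sqrt{T-t}$ is at most $s_2/\sigma\to0$. Lemma \ref{close} thus gives $\E\int_0^T|\alpha-a|^2dt=o(\log N/N)+o(\ecal)$. By the triangle inequality in $L^2(dt\otimes\PP)$, we conclude that $N\ecal/\log N\to2\Gamma/\sigma^2$. The change of variable \eqref{rost} transforms $dz/m_T$ into $(1-\rho_T)^2\rho_T^{-1}dx$, which gives the stated constant. The bound in total variation is Pinsker's inequality. This proves Theorem \ref{closed}.\qed

\section{Higher dimension and open questions}

\subsection{An example where overtaking is possible}

Free riding is not confined to single files. We return to the deterministic game, now in $\R^d$ with $d\geq2$, and take $\Phi(x)=e\cdot x$ with $|e|=1$. For any $\rho_0\leq1$, System \eqref{MFG} has the solution
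$$\rho_t=\rho_0(\cdot-te),\qquad\varphi=e\cdot x+\frac{T-t}2,\qquad p=0,$$
in which everybody exerts the effort $e$. In the usual theory this strategy would be an $\varepsilon_N$-equilibrium with $\varepsilon_N\to0$.

\begin{proposition}\label{slalom}
Let $d\geq2$ and $\theta>0$. Suppose that the initial centers lie in the unit cube, at mutual distances at least $b=\theta N^{-1/d}$, and that the radius satisfies $0<r\leq b/6$. For large $N$, at least half of the agents can gain $c(d,\theta)T>0$ or more by deviating alone from the profile $\alpha_i\equiv e$.
\end{proposition}

\begin{proof}
We work in the frame moving with velocity $e$, where the other agents are at rest unless pushed. Let agent $i$ play $e+\beta$, and call $\Delta_j$ the displacements in this frame. Contact forces cancel in pairs, so $\sum_j\Delta_j=\int_0^T\beta$. His gain is therefore
$$e\cdot\Delta_i-\int_0^T\Big(e\cdot\beta+\frac12|\beta|^2\Big)=-\sum_{j\neq i}e\cdot\Delta_j-\frac12\int_0^T|\beta|^2.$$
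In other words, he earns the distance that he makes the others lose.

There is a closed tour through the $N$ centers of length at most $C_dN^{1-1/d}$ (see \cite{Few}). Let $M<N$. By Markov's inequality, for at least half of the agents $i$ the $M$ legs which follow $i$ have total length at most $2C_dMb/\theta$. Such an agent visits the next $M$ agents in order. At agent $j$ he places himself at $x_j+2re$ and applies $\beta$ in the direction $-e$, with total impulse $b/2$. The two move back together by $b/4$.

The other centers remain at mutual distances at least $3b/4>4r$, so the closed balls of radius $2r$ around them are disjoint. Hence no third agent is touched during a push. Between two pushes, agent $i$ follows a straight line, replacing each chord of one of these balls by an arc at most $\pi/2$ times longer, and exerts no contact force. This motion solves the projected dynamics, whose solution is unique (see \cite{MauVen,EdmThi}). The total impulse $\int|\beta|$ is at most $KMb$, with $K=K(d,\theta)$.

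We reparametrize time so that $|\beta|$ is constant on $[0,T]$. The gain is then at least $Mb/4-(KMb)^2/(2T)$. We choose $M=\lfloor T/(4K^2b)\rfloor$, which is less than $N$ for large $N$ because $d\geq2$. The lower bound tends to $T/(32K^2)$.
\end{proof}

\subsection{Some open questions}

\paragraph{First question: what is the rate for Nash equilibria without noise?} The equilibria of Theorem \ref{open}(iii) may be correlated. For Nash equilibria we have only proved the upper bound $N^{-1/3}$ on the mean displacement, and we do not know whether it is attained.

\paragraph{Second question: can exact observation sustain motion?} The constant in Lemma \ref{close} blows up as $\sigma\to0$. Theorem \ref{closed} therefore says nothing about feedback strategies when the noise is absent, or vanishes quickly with $N$. In that regime an agent could detect a free rider at once and refuse to push him.

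\paragraph{Third question: what is the limit of the deterministic game for $d\geq2$?} Proposition \ref{slalom} rules out the natural candidate for an approximate equilibrium, but its deviation uses the exact positions of the others. It does not exclude that some other equilibria, possibly mixed, converge to a solution of \eqref{MFG}.

\end{document}
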